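# Periodic memory output feedback for curves of discrete-time LTI systems: an asymptotically exact LMI design under a full-rank condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies robust output feedback for discrete-time plants that lie on finitely many polynomial arcs, such as the edges of a polytope. We assume that the leading closed-loop coefficient in the parameter can be made nonsingular, and that all but finitely many of the plants are minimal with distinct transfer functions. We give a two-step design of periodic memory controllers. The first step involves finitely many individual plants, and the second is a linear matrix inequality (LMI). As the period grows, the design attains every decay rate above the optimum over all linear time-varying controllers. For a generic polytope with a fixed output matrix, $m\ge2$ inputs and $p\ge2$ outputs, one controller achieves any prescribed rate on all edges. This is impossible for time-invariant controllers on one edge if the order $n$ exceeds $mp$, and for all linear controllers on a triangle if $n\ge mp$. Finally, we determine the limit of the existing periodic memory state-feedback LMI hierarchy for arbitrary polytopes. It is not exact, and it succeeds only when a time-invariant controller does.

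## 1. Introduction

Robust output feedback design is a basic problem of linear control, because in practice neither the model nor the state is known exactly. Its natural formulations are not convex, and the static version is NP-hard even without uncertainty (Löfberg, 2026; Ahmadi et al., 2026). For constant uncertain parameters, the available results include:

- Exact time-invariant designs for scalar gain and rank-one uncertainty (Khargonekar & Tannenbaum, 1985; Rantzer & Megretski, 1994);
- Periodic controllers for finite sets of plants (Khargonekar, Poolla & Tannenbaum, 1985), and their gain margin for one unstable pole (Wu et al., 2024);
- Periodic controllers for compact sets of single-input single-output plants in continuous time, where sampling can be arbitrarily fast (Miller, 2006);
- Nonlinear dynamic state feedback for compact sets of stabilizable plants (Shakouri, Heidema & van Waarde, 2026);
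- Sufficient LMI conditions with slack variables (de Oliveira, Bernussou & Geromel, 1999), and their periodic memory versions (Ebihara, Peaucelle & Arzelier, 2011; Trégouët et al., 2011).

Our starting point is Lee, Joo and Tak (2014), who introduced the periodically time-varying memory static output feedback controller (PTVMSOFC). They pre-design one controller and then solve a matrix inequality. They conjecture that the conservatism caused by the pre-design decreases as the period grows. For one minimal plant this is easy to confirm (Remark 1). Periodic memory, however, was developed for uncertain plants. For these we ask whether a long period can make an LMI design exact.

This paper gives a positive answer for multivariable plants on finitely many polynomial arcs, under the full-rank and identifiability assumptions of Section 2.2. First, a pre-design handles finitely many plants, some with complex or infinite parameter values. Next, we add gains from the first part of the period to the last part. These enter the closed loop affinely and are found by an LMI. Theorem 1 shows that, for every pre-design, this LMI is feasible for all large periods. It also identifies the optimal rate.

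Theorem 2 applies the design to generic polytopes with a fixed output matrix and $m,p\ge2$. Khargonekar, Poolla and Tannenbaum showed that one periodic controller can stabilize the vertices. We show that one such controller can stabilize all the edges, at any rate. If $n>mp$, this extends neither to triangles nor to time-invariant controllers.

Finally, Theorem 3 shows why a new LMI is needed. For every polytope, the hierarchy of Ebihara et al. (2011) is equivalent in the limit to a frequency-domain condition for a time-invariant controller.

Some of the ideas have known origins. For a first-order plant with an uncertain gain, the optimal rate is that of the classical Chebyshev iteration. Polynomial approximation is also the main tool in open-loop ensemble control (Helmke & Schönlein, 2014). Our way of producing many polynomials from few multiplications resembles that of Paterson and Stockmeyer (1973).

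## 2. Preliminaries

### 2.1 Notation

We use the following notation. $\rho(X)$: spectral radius; $\|X\|$: spectral norm; $X^*$: conjugate transpose; $\mathrm{He}\{X\}:=X+X^*$; $T_j$: Chebyshev polynomial of degree $j$; $\deg$ of a rational matrix: largest difference between numerator and denominator degrees of an entry; *generic*: outside a proper algebraic subset; *fixed mode*: uncontrollable or unobservable eigenvalue.

For $\theta=(z+z^{-1})/2$ with $|z|\ge1$, put $w(\theta):=|z|$. Then $w=1$ on $[-1,1]$, the other level sets of $w$ are ellipses, and $w(\theta)/|\theta|\to2$ at infinity. Two standard facts will be used.

- **(F1)** (Bernstein) A polynomial matrix $X$ of degree at most $D$ satisfies $\|X(\theta)\|\le w(\theta)^D\max_{[-1,1]}\|X\|$ on $\mathbb C$.
- **(F2)** If $H$ and $\beta>0$ are continuous on a compact set and $\rho(H)<\beta$ there, then $\|H^j\|=O(\beta^j)$ uniformly.

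### 2.2 Problem formulation

To treat $q$ arcs at once, let $\mathbb P$ be the disjoint union of $q$ copies of $\mathbb C$, and let $\mathbb I\subset\mathbb P$ be the union of their intervals $[-1,1]$. A polynomial on $\mathbb P$ is a $q$-tuple of polynomials. Consider

$$x(k+1)=A(\theta)x(k)+B(\theta)u(k),\qquad y(k)=C(\theta)x(k),\tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $\Sigma:=(A,B,C)$ consists of real polynomial matrices on $\mathbb P$. The parameter $\theta\in\mathbb I$ is constant and unknown.

In each period, with time counted from its start, a PTVMSOFC of period $N$ applies

$$u(t)=\sum_{i=0}^{t}F^{(t,i)}y(t-i),\qquad 0\le t<N.\tag{2}$$

We call the collection $F$ of these real gains a *block* of length $N$. Its *monodromy* $\Phi_F(\theta)$ is defined by $x(N)=\Phi_F(\theta)x(0)$. Running blocks one after another gives a block, and the monodromies multiply. Define the rate of $F$ and the optimal rate by

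$$r(F):=\max_{\theta\in\mathbb I}\rho(\Phi_F(\theta))^{1/N},\qquad r^\star:=\inf_{N,F}r(F).$$

No causal linear controller does better than $r^\star$. Indeed, if it ensures $\|x(k)\|\le a\gamma^k\|x(0)\|$ on $\mathbb I$ when started with empty memory, its first $N$ steps form a block of rate at most $a^{1/N}\gamma$.

Sections 3.1–3.3 use the following assumptions.

**(A1)** There are $\kappa>0$ and real $\delta_1,\dots,\delta_n$ such that, with $\Delta:=\mathrm{diag}(\theta^{\delta_i})$, the limits

$$A_\infty:=\lim\theta^{-\kappa}\Delta^{-1}A\Delta,\qquad B_\infty:=\lim\theta^{-\kappa}\Delta^{-1}B,\qquad C_\infty:=\lim C\Delta$$

as $|\theta|\to\infty$ exist on each copy (principal powers are used). Moreover, $A_\infty+B_\infty EC_\infty$ is nonsingular for some $E\in\mathbb R^{m\times p}$.

**(A2)** After removal of finitely many points of $\mathbb P$, the systems $\Sigma(\theta)$ are minimal and have pairwise different transfer functions.

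The basic case of (A1) has $\Delta=I$, $C$ constant, and $A,B$ of degree at most $\kappa$. For matrices with the label $\infty$, "nonsingular" refers to every copy, and $\rho$ is the maximum over the copies. We put $d:=\max|\delta_i-\delta_j|$.

The problem is to find, for a given $\gamma>0$, a block with $r(F)<\gamma$ whenever one exists. The case $\gamma=1$ is robust stabilization.

## 3. Main result

Let $\Theta\subset\mathbb P$ be the finite set where $\Sigma(\theta)$ is not minimal. For $\theta\in\Theta$, let $\varphi(\theta)$ be the largest modulus of a fixed mode.

### 3.1 LTI system representation

**Lemma 1.** *Let $F$ be a block of length $N$.*

*a) As $|\theta|\to\infty$, the matrix $\theta^{-\kappa N}\Delta^{-1}\Phi_F\Delta$ tends to*

$$\Phi_F^\infty:=(A_\infty+B_\infty F^{(N-1,0)}C_\infty)\cdots(A_\infty+B_\infty F^{(0,0)}C_\infty).$$

*Hence $\deg\Phi_F^{\,j}\le\kappa Nj+d$ for $j\ge0$, and also for $j<0$ if $\Phi_F^\infty$ is nonsingular.*

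*b) For each $\theta$, in a basis independent of $F$, the matrix $\Phi_F(\theta)$ is block triangular. One diagonal block is the monodromy of the minimal part of $\Sigma(\theta)$. The eigenvalues of the others are the $N$-th powers of the fixed modes.*

**Proof.** For a), write the closed loop in the variables $\theta^{-\kappa t}\Delta^{-1}x(t)$. The system matrices become those in (A1), and $F^{(t,i)}$ acquires the factor $\theta^{-\kappa i}$. This factor tends to zero for $i\ge1$.

For b), let $\mathcal C$ and $\mathcal N$ be the controllable and unobservable subspaces. The chain $\mathcal C\cap\mathcal N\subset\mathcal C\subset\mathbb C^n$ is invariant under $\Phi_F(\theta)$, which acts as $A(\theta)^N$ on $\mathcal C\cap\mathcal N$ and on $\mathbb C^n/\mathcal C$. ∎

**Lemma 2.** *Fix $\theta\in\mathbb P$.*

*a) If $\Sigma(\theta)$ is minimal and $N\ge2n$, there is a linear space of complex gains on which $F\mapsto\Phi_F(\theta)$ is affine and onto $\mathbb C^{n\times n}$.*

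*b) There is a block, with real gains, whose monodromy vanishes on the minimal part of $\Sigma(\theta)$.*

**Proof.** a) Feed the first $n$ outputs to the last $n$ inputs through a matrix $Q$, and set the other gains to zero. The monodromy is $A^N+\mathcal RQ\mathcal O$, where $\mathcal R$ and $\mathcal O$ are the controllability and observability matrices.

b) We may assume that the plant is minimal. If its Markov parameters are real, it is similar to a real plant, and the construction in a) works with a real $Q$.

Otherwise, some Markov parameter has a nonreal entry $h$. Call a complex linear functional of $x(0)$ *available* if it is a real combination of the output components recorded so far. The matrix $A(\theta)$ is annihilated by a real polynomial of degree $2n$. So after $2n$ steps with zero input, the entire future free response is available.

Now apply an available signal $\sigma$ as an impulse on the input channel of $h$, and subtract the free response. This makes $h\sigma$ available, and hence every complex multiple of $\sigma$. Start the block with $2n$ idle steps, and repeat this procedure for each component of $y(0),\dots,y(n-1)$. By observability, every complex linear functional of $x(0)$ is then available. By controllability, a sequence of inputs made of such functionals steers the state to zero. ∎

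**Remark 1.** For one real minimal plant and $N\ge2n$, the construction in a) gives $\Phi_F=0$. The common Lyapunov matrix condition in Theorem 2 of Lee et al. (2014) then holds for every stabilizing pre-design.

Put $r_\infty:=\inf_{N,F}\rho(\Phi_F^\infty)^{1/N}$, and

$$\underline r:=\max\Big\{2^{-\kappa}r_\infty,\ \max_{\theta\in\Theta}\frac{\varphi(\theta)}{w(\theta)^{\kappa}}\Big\},\tag{3}$$

where an empty maximum is zero.

**Lemma 3.** *Every block satisfies $r(F)\ge\underline r$.*

**Proof.** Let $\gamma>r(F)$. By (F2), $\|\Phi_F^j\|=O(\gamma^{Nj})$ on $\mathbb I$. By Lemma 1a) and (F1), $\|\Phi_F(\theta)^j\|=O(\gamma^{Nj}w(\theta)^{\kappa Nj+d})$ on $\mathbb P$. Taking $j$-th roots and letting $\gamma\downarrow r(F)$ gives

$$\rho(\Phi_F(\theta))\le\big(r(F)\,w(\theta)^\kappa\big)^N,\qquad\theta\in\mathbb P.\tag{4}$$

Apply Lemma 1b) at the points of $\Theta$, and Lemma 1a) as $|\theta|\to\infty$. ∎

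### 3.2 Pre-design

A *pre-design for $\gamma$* consists of two blocks of equal length $N_0$ with monodromies $H_1,H_2$, a possibly empty block of length $N_1$ with monodromy $W$, and a real polynomial $c$ that is nonzero on every copy. They must satisfy three conditions.

- **(i)** For $l=1,2$, the matrix $H_l^\infty$ is nonsingular, $\rho(H_l^\infty)<(2^\kappa\gamma)^{N_0}$, and $\rho(H_l(\theta))<(\gamma w(\theta)^\kappa)^{N_0}$ for $\theta\in\Theta$.
- **(ii)** The real span $\mathcal S$ of the matrices $H_2^iBECH_1^j$, with $i,j\ge0$ and $E\in\mathbb R^{m\times p}$, contains $cX$ for every real $n\times n$ polynomial matrix $X$ on $\mathbb P$.
- **(iii)** At each zero of $c$ outside $\Theta$, the matrix $W$ vanishes to at least the same order as $c$.

These blocks are not required to be robustly stabilizing.

**Lemma 4.** *A pre-design exists for every $\gamma>\underline r$.*

**Proof.** *The inequalities in (i).* Concatenate the blocks of Lemma 2b) for all $\theta\in\Theta$. Append many repetitions of a block $F$, of length $N$ say, with $\rho(\Phi_F^\infty)<(2^\kappa\gamma)^N$. Call the total length $N_0$. By Lemma 1b), the spectral radius at $\theta\in\Theta$ is $\varphi(\theta)^{N_0}$. With enough repetitions, the inequality at infinity also holds and $N_0\ge2n$.

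Thus the inequalities hold on a nonempty open set $\mathcal G$ of real gains. We choose $H_1$ and $H_2$ from $\mathcal G$, using the fact that a nonzero polynomial in the gains cannot vanish on all of $\mathcal G$.

*Choice of $H_1$.* By (A1) and Lemma 2a), we can arrange that $H_1^\infty$ is nonsingular and that, at one point of each copy, $H_1(\theta)$ has distinct eigenvalues and $(C(\theta),H_1(\theta))$ is observable. The last two properties then hold for all but finitely many $\theta$.

Let $f(\theta,\mu):=\det(\mu I-H_1(\theta))$. By Lemma 1a), the coefficient of $\mu^{n-k}$ has degree at most $k\kappa N_0$, with equality for $k=n$. So, on each copy, the leading coefficient of $f$ in $\theta$ is a nonzero constant.

Let $\mathcal X$ be the space of complex $n\times n$ polynomial matrices on $\mathbb P$. Make it a $\mathbb C[\mu]$-module by letting $\mu$ act as right multiplication by $H_1$. Since $f(\theta,H_1)=0$, this module is finitely generated.

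The polynomial $f$ is monic in $\mu$ and has distinct roots for some $\theta$, so it has no repeated factor. Also, each $\theta$ is a root of $f(\cdot,\mu)$ for at most $n$ values of $\mu$. We can therefore fix $\mu_0$ such that the roots $\theta_1,\dots,\theta_\nu\in\mathbb P$ of $f(\cdot,\mu_0)$ are simple and avoid the exceptional points above and in (A2).

Choose $v_s\ne0$ with $H_1(\theta_s)v_s=\mu_0v_s$. By observability, $C(\theta_s)v_s\ne0$. The map

$$\pi:\mathcal X\to\mathbb C^{n\nu},\qquad\pi(X):=\big(X(\theta_s)v_s\big)_{s=1}^{\nu},$$

is onto by interpolation. It vanishes on $\mathcal X(H_1-\mu_0I)$, which has codimension $n\nu$. Hence

$$\ker\pi=\mathcal X(H_1-\mu_0I).\tag{5}$$

*Choice of $H_2$.* We require that $H_2^\infty$ be nonsingular, that each pair $(H_2(\theta_s),B(\theta_s))$ be controllable, and that the spectra of the $H_2(\theta_s)$ be pairwise disjoint. The first two properties are generic by (A1) and Lemma 2a).

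For the third, regard $\chi_s:=\det(\lambda I-\Phi_F(\theta_s))$ as a polynomial in $\lambda$ and the gains of a block of length $N_0$. It is monic in $\lambda$. It is irreducible, since by Lemma 2a) a factorization would give one of the characteristic polynomial of a matrix of indeterminates. If the resultant of $\chi_s$ and $\chi_{s'}$ vanished identically, we would therefore have $\chi_s=\chi_{s'}$.

Now take $F^{(N_0-1,i)}=E$ and all other gains zero. Then

$$\operatorname{tr}\Phi_F=\operatorname{tr}A^{N_0}+\operatorname{tr}(ECA^{N_0-1-i}B).$$

So $\chi_s=\chi_{s'}$ forces the first $N_0\ge2n$ Markov parameters at $\theta_s$ and $\theta_{s'}$ to agree. By (A2), $s=s'$. Thus the third property is generic too.

*Condition (ii).* The complex span $\mathcal S_{\mathbb C}$ is a submodule of $\mathcal X$. It contains $g(H_2)BEC$ for every $g\in\mathbb C[\lambda]$ and every complex $E$. Since the spectra are disjoint, $g(H_2(\theta_s))$ can be any polynomial in $H_2(\theta_s)$ for one $s$, and zero for the others. Controllability and $C(\theta_s)v_s\ne0$ now give $\pi(\mathcal S_{\mathbb C})=\mathbb C^{n\nu}$.

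By (5), multiplication by $\mu-\mu_0$ maps the finitely generated module $\mathcal X/\mathcal S_{\mathbb C}$ onto itself. This module has no free summand, so it is annihilated by some nonzero $\psi\in\mathbb R[\mu]$.

Put $c:=\det\psi(H_1)$. It is nonzero on every copy, because all eigenvalues of $H_1(\theta)$ tend to infinity with $\theta$. For every $X$,

$$cX=X\operatorname{adj}(\psi(H_1))\,\psi(H_1)\in\mathcal S_{\mathbb C}.$$

Taking real parts proves (ii).

*Condition (iii).* At a zero of $c$ outside $\Theta$ the plant is minimal, so the block of Lemma 2b) has zero monodromy there. Concatenate these blocks, repeating each according to the multiplicity of the zero. ∎

### 3.3 $N$-PTVMSOFC synthesis

Fix a pre-design and an integer $M\ge1$. Run the first block $M$ times, then the block of $W$, then the second block $M$ times. For $0\le i<M$, add the term $\sum_{j<M}Q_{ij}\,y(jN_0)$ to the last input of the $(M-i)$-th run of the second block. This is a controller (2) of period $N=2MN_0+N_1$.

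The outputs $y(jN_0)=CH_1^jx(0)$ are recorded before any added term acts. Hence the monodromy is

$$\Psi_Q:=H_2^MWH_1^M+\sum_{i,j=0}^{M-1}H_2^iBQ_{ij}CH_1^j,\tag{6}$$

which is affine in the gains $Q_{ij}\in\mathbb R^{m\times p}$.

---

**Algorithm 1. Two-step LMI algorithm.**

*Step 1.* Choose a pre-design for $\gamma$.

*Step 2.* For $M=1,2,\dots$, put $D:=\lceil\kappa N+d\rceil$ and look for $Q$ such that, on every copy,

$$\begin{bmatrix}\tfrac12\gamma^NI&\Psi_Q(\theta)^T\\ \Psi_Q(\theta)&\tfrac12\gamma^NI\end{bmatrix}\succ0,\qquad\theta=\cos\frac{s\pi}{4D},\quad s=0,\dots,4D.\tag{7}$$

Stop when (7) is feasible.

---

Let $\mathcal S_M$ be the space of the double sums in (6). The next lemma shows that the gains $Q$ can change all but a bounded number of coefficients of the monodromy.

**Lemma 5.** *There is $\ell$, independent of $M$, such that $cX\in\mathcal S_M$ for every real polynomial matrix $X$ with $\deg X\le2\kappa N_0M-\ell$.*

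**Proof.** By (ii), there is $M_0$ such that $cY\in\mathcal S_{M_0}$ whenever $\deg Y\le\deg H_1+\deg H_2$. Take $\ell>2\kappa N_0M_0+2d$. We may assume $M>M_0$, since otherwise $X=0$.

Write $H_2^{-j}XH_1^{-j}=P_j+R_j$, with $P_j$ polynomial and $R_j$ strictly proper. Then $P_0=X$, and $P_{M-M_0}=0$ by Lemma 1a). The polynomial matrices

$$Y_j:=P_j-H_2P_{j+1}H_1=H_2R_{j+1}H_1-R_j$$

have degree at most $\deg H_1+\deg H_2$. By telescoping,

$$cX=\sum_{j<M-M_0}H_2^j\,(cY_j)\,H_1^j\in\mathcal S_M.\qquad∎$$

The remaining coefficients are controlled by a scalar approximation lemma.

**Lemma 6.** *Fix a nonzero $c\in\mathbb R[\theta]$, an integer $\ell\ge0$, and a compact set $\Omega\subset\mathbb C$ that contains an ellipse $\{w=R\}$, $R>1$, and a neighborhood of each zero of $c$. There is $b$ such that the following holds for all large integers $D$. Every $f\in\mathbb R[\theta]$ with $\deg f\le D$ and $|f|\le w^D$ on $\Omega$ can be written as $f=g+ch$, where $g,h\in\mathbb R[\theta]$,*

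$$\deg h\le D-\ell,\qquad\max_{[-1,1]}|g|\le D^{b}.$$

**Proof.** Write $f=\sum a_jT_j$. Since $T_j=(z^j+z^{-j})/2$, Cauchy's estimate on $|z|=R$ gives $|a_j|\le2R^{D-j}$. Hence $g_0:=\sum_{j>D-\ell}a_jT_j$ is $O(w^D)$ on $\mathbb C$. The polynomial $f_1:=f-g_0$ has degree at most $D-\ell$ and is $O(w^D)$ on $\Omega$.

Put $e:=\deg c$ and $T:=T_{D-\ell-e}$. On a small fixed disc about a zero of $c$ outside $[-1,1]$, $|T|$ is at least a constant times $w^D$. So the first $e$ Taylor coefficients of $f_1/T$ at that zero are $O(1)$.

On the disc of radius $D^{-2}$ about a zero in $[-1,1]$, we have $w=1+O(1/D)$. So the first $e$ Taylor coefficients of $f_1$ there are $O(D^{2e})$.

Let $h_1,h_2$ be the following Hermite interpolants of degree less than $e$ at the zeros of $c$. At zeros outside $[-1,1]$, $h_1$ matches $f_1/T$ and $h_2$ matches $0$. At zeros in $[-1,1]$, $h_1$ matches $0$ and $h_2$ matches $f_1$. Both are real by uniqueness, and their coefficients are $O(D^{2e})$.

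Set $g:=g_0+Th_1+h_2$. Then $g=O(D^{2e})$ on $[-1,1]$. The difference $f-g$ is divisible by $c$ and has degree at most $D-\ell$. ∎

**Theorem 1.** *Assume (A1) and (A2), and let $\gamma>0$. The following are equivalent.*

*a) Some PTVMSOFC has rate less than $\gamma$.*

*b) $\gamma>\underline r$.*

*c) A pre-design for $\gamma$ exists, and for every such pre-design the LMI (7) is feasible for all large $M$.*

*In particular, $r^\star=\underline r$. Every solution of (7) gives a controller of rate less than $\gamma$.*

**Proof.** Suppose that $Q$ solves (7), and let $\beta:=\max_{\mathbb I}\|\Psi_Q\|$. On each copy, $\Psi_Q(\cos t)$ is a trigonometric polynomial of degree at most $D$. By Bernstein's inequality for derivatives, its derivative has norm at most $D\beta$. Every $t\in[0,\pi]$ is within $\pi/(8D)$ of a node. Thus $\beta\le\gamma^N/2+\pi\beta/8$, and $\beta<\gamma^N$. This proves the last assertion, and that c) implies a). Lemma 3 shows that a) implies b).

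Assume b). A pre-design exists by Lemma 4. Take any one, and choose $\gamma'<\gamma$ for which (i) still holds. Factor $c=c_1c_2$ into real polynomials, where $c_1$ has the zeros in $\Theta$ and $c_2$ has the others.

On each copy, let $\Omega$ consist of small closed discs about the points of $\Theta$ and one large ellipse. By (i) and Lemma 1a), we can choose it to avoid the zeros of $c_2$ and to satisfy

$$\rho(H_l)<(\gamma'w^\kappa)^{N_0}\quad\text{on }\Omega,\qquad l=1,2.$$

By (iii), $\Psi_0=H_2^MWH_1^M$ is divisible by $c_2$. The quotient has degree at most $D$. By (F2), it is $O(\gamma'^Nw^D)$ on $\Omega$, uniformly in $M$.

Let $\ell$ be as in Lemma 5. Apply Lemma 6 to the suitably scaled entries of $\Psi_0/c_2$, with the polynomial $c_1$ and a fixed integer $\ell'\ge\ell+\kappa N_1+d+1$. We obtain

$$\Psi_0=c_2G+cX,\qquad\deg X\le2\kappa N_0M-\ell,\qquad\max_{\mathbb I}\|c_2G\|=O(D^b\gamma'^N).$$

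By Lemma 5, some $Q$ makes the double sum in (6) equal to $-cX$. Then $\Psi_Q=c_2G$. Since $D=O(N)$ and $\gamma'<\gamma$, this $Q$ solves (7) for large $M$. ∎

**Remark 2.** Step 1 includes a memoryless design for the $q$ plants $(A_\infty,B_\infty,C_\infty)$, and we give no general formula for its value $r_\infty$. If $B_\infty=0$, then $r_\infty=\rho(A_\infty)$. If $C_\infty=I$, concatenating deadbeat gains shows that $r_\infty$ is the largest modulus of an uncontrollable mode. In Theorem 2a) it is zero. We also give no bound on $M$ or on the gains, and the state may be very large within a period.

**Remark 3.** The nonsingularity in (A1) cannot be dropped. Take $A=\mathrm{diag}(2,3)$, $B=(\theta-2)[1\ \ 1]^T$, $C=I$ and $\kappa=1$. Then (3) gives $3/w(2)<1$. However, $\det\Phi_F$ is, up to sign, the determinant of the equations of one period with $x(N)=0$, and only their $N$ input columns contain $\theta$. It therefore has degree at most $N$, and it equals $6^N$ at $\theta=2$. By (F1), $r(F)^2\ge6/w(2)>1$.

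**Example 1.** Let $q=1$, $\beta>1$, $C=I$, and

$$A(\theta)=\begin{bmatrix}1&-\beta-\theta\\ \beta+\theta&1\end{bmatrix},\qquad B(\theta)=\begin{bmatrix}1\\ \theta\end{bmatrix}.$$

The assumptions hold with $\kappa=1$, and $r_\infty=0$. Since $\det[B\ \ AB]=(\beta+\theta)(1+\theta^2)$, every plant with $\theta\in[-1,1]$ is controllable. The fixed modes are $1$ at $\theta=-\beta$ and $\pm\mathrm i\beta$ at $\theta=\pm\mathrm i$. Hence

$$r^\star=\max\Big\{\frac{\beta}{1+\sqrt2},\ \frac1{\beta+\sqrt{\beta^2-1}}\Big\}.$$

Algorithm 1 stabilizes this segment if $\beta<1+\sqrt2$. Otherwise no linear controller stabilizes it uniformly exponentially.

### 3.4 Application to generic polytopes

The rate of an LTI controller on a set of plants is the largest spectral radius of the closed-loop matrix.

**Theorem 2.** *Let $m,p\ge2$. Consider $v\ge2$ plants $(A^{(i)},B^{(i)},C)$ with generic real matrices and a common $C$.*

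*a) For every $\gamma>0$, Algorithm 1 gives one PTVMSOFC with rate less than $\gamma$ on all segments joining two of these plants.*

*b) If $n>mp$, the rates of LTI controllers of all orders on any one of these segments have a positive lower bound.*

*c) If $n\ge mp$, the rates of PTVMSOFCs of all periods on any triangle spanned by three of these plants have a positive lower bound.*

**Proof.** a) Write each segment as $(A_0+\theta A_1,\,B_0+\theta B_1,\,C)$, with one copy of $\mathbb C$ per segment. Since $A_1$ is nonsingular, (A1) holds with $\kappa=1$ and $\Delta=I$.

By the Hautus test, the uncontrollable pairs have codimension $m\ge2$. The matrices $A$ with $(C,A)$ unobservable have codimension $p\ge2$ if $p<n$, and there are none otherwise. A generic complex line misses both sets, so $\Theta$ is empty. The Markov parameter $CB(\theta)$ parametrizes a different line for each segment, so (A2) holds.

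It remains to prove $r_\infty=0$. We use a simple case of the nullification method of Artstein and Weiss (2005). Keep only the first input and output of $(A_1,B_1,C)$, and use the controllable canonical form. The state is $(\xi_t,\dots,\xi_{t+n-1})$, the input $u_t$ determines $\xi_{t+n}$, and $y_t=\sum_{j<n}b_j\xi_{t+j}$. Generically, this system is observable and all $b_j$ are nonzero.

From a nonzero state, apply zero gain until the output is nonzero, and call that time $0$. Prescribe $\xi_n=\tau$ and $\xi_t=0$ for $t>n$. Each of $y_1,\dots,y_n$ is a nonconstant affine function of $\tau$, so some $\tau$ makes them all nonzero. The required inputs are produced by the gains $u_t/y_t$, $0\le t\le n$, and the state reaches zero.

Applying this to a vector in the range of the product built so far lowers its rank. Repetition gives a zero product, and concatenation does so for all segments. Thus $\underline r=0$, and Theorem 1 applies.

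For b) and c) we need a dimension count. In both cases $C$ has full row rank. For each $m\times(p+m)$ matrix $[K_y\ \ K_u]$ of rank $m$, the solutions $(x,u)$ of $K_yCx+K_uu=0$ form an $n$-dimensional space. These spaces depend on $mp$ parameters. Let $\mathcal U$ be the compact set of matrices whose columns form an orthonormal basis of such a space.

Among pairs $(X,Y)$ of $n\times n$ matrices, those with $\det(X-\theta Y)\equiv0$ have codimension $n+1$ (Waterhouse, 1984). Those with a nonzero constant determinant have $X^{-1}Y$ nilpotent, and have codimension $n$. For fixed $U$, the map $(Z_1,Z_2)\mapsto(Z_1U,Z_2U)$ is a linear surjection. Hence, for generic $C$ and generic $n\times(n+m)$ matrices $Z_1,Z_2$, and for all $U\in\mathcal U$,

$$\det\big((Z_1-\theta Z_2)U\big)\ \text{is nonzero if }n\ge mp,\ \text{and nonconstant if }n>mp.\tag{8}$$

b) Let an LTI controller have rate less than $r<1$ on the segment. Its closed-loop matrix $A_{\rm cl}(\theta)$ is affine in $\theta$. As in (4), $\rho(A_{\rm cl}(\theta))\le r\,w(\theta)$. So $\det(I-A_{\rm cl}(\theta))$ has no zero in $\{w<1/r\}$.

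This is the determinant of the steady-state equations in $x$, $u$ and the controller state. The columns of the controller state are independent and occur only in the controller equations, which do not contain $\theta$. Eliminating them by constant row operations leaves $m$ independent equations $K_yCx+K_uu=0$. The determinant is therefore a constant multiple of the one in (8), with

$$Z_1=[I-A_0\ \ {-B_0}],\qquad Z_2=[A_1\ \ B_1].$$

Suppose that $r$ can tend to zero, and take a convergent subsequence of the matrices $U$. By Hurwitz's theorem, the limit polynomial is zero or has no zeros. It is then constant, contrary to (8).

c) Let $(A_0,B_0)$ be the centroid of the triangle, and let $(A_l,B_l)$, $l=1,2$, be the differences between two vertices and the third. The triangle contains the plants

$$(A_0,B_0)+s\sum_{l}\omega_l(A_l,B_l),\qquad|s|\le\tfrac15,\quad\omega_1^2+\omega_2^2=1.$$

Let a block of length $N$ have rate $r$ on the triangle. For fixed $\omega$, $\det\Phi_F$ is a polynomial in $s$ of degree at most $nN$, bounded by $r^{nN}$ for $|s|\le1/5$. Its coefficient of $s^{nN}$ is $\prod_tg_t(\omega)$, where

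$$g_t(\omega):=\det\sum_l\omega_l\big(A_l+B_lF^{(t,0)}C\big).$$

Chebyshev's bound on leading coefficients gives

$$\prod_{t<N}|g_t(\omega)|\le(10r)^{nN}.\tag{9}$$

Put $Z_l=[A_l\ \ B_l]$. The graph of $F^{(t,0)}C$ has an orthonormal basis $U\in\mathcal U$, and the map $x\mapsto(x,F^{(t,0)}Cx)$ does not decrease norms. Thus

$$|g_t(\omega)|\ge\big|\det\big((\omega_1Z_1+\omega_2Z_2)U\big)\big|.$$

By (8), the forms on the right range over a compact set of nonzero forms. On the unit circle they are trigonometric polynomials of degree at most $n$. The geometric mean of the modulus of such a polynomial (its Mahler measure) is at least $4^{-n}$ times the modulus of any Fourier coefficient. So the geometric mean of $|g_t|$ is at least some $\eta>0$ independent of the gains. Taking geometric means in (9) gives $(10r)^n\ge\eta$. ∎

**Remark 4.** Multiplying all pairs $(A^{(i)},B^{(i)})$ by $\sigma>0$ multiplies the optimal rates by $\sigma$. So, for $n>mp$ and large $\sigma$, one periodic controller stabilizes all the edges. Yet no LTI controller stabilizes even one edge, and no periodic linear controller stabilizes a triangle.

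### 3.5 Limit of the existing LMI hierarchy

Now consider state feedback for an arbitrary polytope with vertices $(A_i,B_i)$. The period-$N$ condition of Ebihara et al. (2011), whose nominal form is Lemma 1 of Lee et al. (2014), asks for real symmetric $P_i$ and common real matrices $G^{(t,s)},J^{(t,s)}$ such that

$$\xi_N^*P_i\xi_N-\xi_0^*P_i\xi_0+2\,\mathrm{Re}\!\!\sum_{1\le t\le s\le N}\!\!\big[(\xi_{t-1}^*A_i-\xi_t^*)G^{(t,s)}+\xi_{t-1}^*B_iJ^{(t,s)}\big]\xi_s<0\tag{10}$$

for all $i$ and all nonzero $(\xi_0,\dots,\xi_N)$.

The next theorem uses time averaging, as in Shamma and Dahleh (1991). Its condition is a matrix analogue of the one in Rantzer and Megretski (1994).

**Theorem 3.** *For any polytope, the following are equivalent.*

*a) Condition (10) is feasible for some $N$.*

*b) There are real polynomial matrices $G(\zeta)=\sum G_j\zeta^j$ and $J(\zeta)=\sum J_j\zeta^j$ such that*

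$$\mathrm{He}\{(I-\zeta A_i)G(\zeta)-\zeta B_iJ(\zeta)\}\succ0\qquad\text{for all }i\text{ and }|\zeta|=1.\tag{11}$$

*c) Condition (10) is feasible for all large $N$.*

*In this case, the LTI controller*

$$\sum_jG_jv(k-j)=x(k),\qquad u(k)=\sum_jJ_jv(k-j)$$

*stabilizes the whole polytope.*

**Proof.** Assume a), and put $\xi_t=\zeta^t\xi$ with $|\zeta|=1$. The terms with $P_i$ cancel. What remains is (11), with

$$G(\zeta)=\sum_{t\le s}G^{(t,s)}\zeta^{s-t},\qquad J(\zeta)=\sum_{t\le s}J^{(t,s)}\zeta^{s-t}.$$

Assume b). For some $\alpha>1$ and $\varepsilon>0$, the left side of (11) remains at least $2\varepsilon I$ when $(A_i,B_i)$ is multiplied by $\alpha$. Apply Parseval's identity to a sequence $\eta_0,\dots,\eta_N$, extended by zeros:

$$2\,\mathrm{Re}\sum_{t\le s}\big[(\alpha\eta_{t-1}^*A_i-\eta_t^*)G_{s-t}+\alpha\eta_{t-1}^*B_iJ_{s-t}\big]\eta_s\le-2\varepsilon\sum_t\|\eta_t\|^2.$$

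Outside the range $1\le t\le s\le N$, only $t=0$ contributes. Its contribution is $-2\,\mathrm{Re}\sum_s\eta_0^*G_s\eta_s$. This has modulus at most $a\|\eta_0\|^2+\varepsilon\sum\|\eta_t\|^2$, with $a$ independent of $N$.

Now put $\eta_t=\alpha^t\xi_t$, and choose

$$G^{(t,s)}=\alpha^{t+s}G_{s-t},\qquad J^{(t,s)}=\alpha^{t+s}J_{s-t},\qquad P_i=aI.$$

The left side of (10) is at most $a\|\xi_N\|^2-\varepsilon\sum\alpha^{2t}\|\xi_t\|^2$. This is negative once $\varepsilon\alpha^{2N}>a$. So c) holds, and c) trivially implies a).

By convexity and the minimum principle for harmonic functions, (11) extends to all plants of the polytope and to $|\zeta|\le1$. Hence $(I-\zeta A)G-\zeta BJ$ is nonsingular on the closed disc. In particular, $G_0$ is invertible and the controller is well defined. With $\zeta$ as the delay operator, this matrix annihilates $v$ in closed loop, which proves stability. ∎

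**Example 2.** The hierarchy (10) is not exact, even for two vertices. Let $B=0$ and $A(\theta)=\sigma(S+\theta T)$, $\theta\in[-1,1]$, where

$$S=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad T=\begin{bmatrix}0&0&0\\1&0&0\\0&-1&0\end{bmatrix}.$$

Every $A(\theta)$ is nilpotent, so the zero controller has rate $0$. We show that (10) is infeasible for every $N$ when $\sigma\ge4$.

Suppose that (11) holds, and normalize $\|G_0\|=1$. The Fourier coefficients of a positive semidefinite matrix function are no larger in norm than its mean. So the coefficients of $\zeta$ and $\zeta^2$ in $(I-\zeta\sigma(S\pm T))G$ have norm at most $2$. Taking half-sums and half-differences gives

$$\|\sigma TG_0\|\le2,\qquad\|\sigma TG_1\|\le2,\qquad\|G_1-\sigma SG_0\|\le2.$$

It follows that $\|TG_0\|\le1/2$ and $\|TSG_0\|\le(2+2\sigma)/\sigma^2\le5/8$. But $\|\xi\|^2\le\|T\xi\|^2+\|TS\xi\|^2$ for every $\xi$. Hence $1\le1/4+25/64$, a contradiction.
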